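# Sharp Error Bounds for Learning the Kernel in One or Two Stages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel can be learned by minimizing the regularized empirical error, or by minimizing only the empirical error of the regularized solution. For the square loss, these joint and two-stage criteria differ in a single exponent, $p=1$ against $p=2$. Micchelli, Pontil, Wu and Zhou asked how this exponent affects the learning rate. For convex combinations of $N$ kernels and $m$ examples, we determine the worst-case rate up to logarithms for every $p\ge1$, every $N$ and every smoothness of the target. We also determine the minimax rate. The comparison reverses at $N=\sqrt m$: over the smoothness range of regularized least squares, the two-stage scheme is optimal below this threshold and the joint scheme above it. On the other side each can lose a power of $m$, however the regularization parameter is chosen. We obtain the exact rates for support vector machines as well. The upper bounds hold for arbitrary bounded classes of kernels.

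**Keywords:** Learning the kernel, regularization, minimax rates, least squares, support vector machine

**Mathematics Subject Classification:** 68T05, 68Q32, 62G08

## 1 Introduction

Kernel methods estimate a function from a sample $\mathbf z=\{(x_i,y_i):i\in\mathbb N_m\}$, where $\mathbb N_m=\{1,\dots,m\}$, drawn independently from a distribution $\rho$ on $X\times[-1,1]$. We take $X$ to be a compact metric space. All kernels are continuous and positive semidefinite, with $K(x,x)\le1$. Given a loss $\ell$, write $\mathcal E(f)=\mathbb E\,\ell(y,f(x))$ and $\mathcal E_{\mathbf z}(f)=\frac1m\sum_i\ell(y_i,f(x_i))$. A kernel $K$ and a parameter $\lambda>0$ determine the estimator

$$f_K=\arg\min_{f\in\mathcal H_K}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2\big\}\tag{1.1}$$

in the reproducing kernel Hilbert space $\mathcal H_K$.

There are two natural ways to choose $K$ from a class $\mathcal K$ using the same sample. The *joint scheme* minimizes $\mathcal E_{\mathbf z}(f_K)+\lambda\|f_K\|_K^2$. This is the standard method of multiple kernel learning [1, 12, 15]. The *two-stage scheme* minimizes $\mathcal E_{\mathbf z}(f_K)$ alone. For the square loss the two objectives are the cases $p=1$ and $p=2$ of

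$$Q_p(K)=\frac1m\,\mathbf y^\top\Big(I+\frac{K(\mathbf x)}{m\lambda}\Big)^{-p}\mathbf y,\tag{1.2}$$

where $K(\mathbf x)$ is the Gram matrix and $\mathbf y$ is the vector of labels. Micchelli, Pontil, Wu and Zhou [16, Section 6] proposed the two-stage scheme. They asked what effect the exponent has on the learning rate, and suggested that the issue also arises for the hinge loss.

We answer the question for both losses. Let $\mathcal K$ be the convex hull of $N\ge2$ kernels, and let the regression function satisfy a source condition of order $\beta$ for some unknown member of $\mathcal K$. For $0<\beta\le2$, the worst-case squared errors are as follows, up to logarithms.

| Method | Rate |
|---|---|
| Best possible | $m^{-\beta/(1+\beta)}+\min\{N/m,\ m^{-1/2}\}$ |
| Joint scheme | $m^{-\beta/(1+\beta)}+m^{-1/2}$ |
| Two-stage scheme | $m^{-\beta/(1+\beta)}+\min\{N/m,\ m^{-2\beta/(2+3\beta)}\}$ |

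With two kernels and $\beta=2$, dropping the penalty from the criterion improves the rate from $m^{-1/2}$ to $m^{-2/3}$. With $m$ kernels and $\beta=1$, it worsens the rate from $m^{-1/2}$ to $m^{-2/5}$. Theorem 3.4 covers all $p\ge1$ and $\beta>0$, and shows that $p=\max\{1,\beta\}$ is the only exponent that is optimal for every $N$. For support vector machines the joint scheme is always optimal, while the two-stage scheme is optimal only up to $N=m^{(1-\beta)/(1+\beta)}$.

The error bounds in [6, 16, 17, 22, 23] rest on uniform convergence over a union of Hilbert space balls. Both schemes take their values in that union, so these bounds do not separate them. Faster rates for multiple kernel learning are known under sparsity and incoherence assumptions [11, 20], which we do not make. A recent analysis of the joint scheme with a learned linear map [10] treats source conditions with $\beta\le1$. The term $m^{-\beta/(1+\beta)}$ is familiar for a fixed kernel [5], and $\min\{N/m,m^{-1/2}\}$ from convex aggregation of functions [21]. Our lower bound for two kernels uses nearly collinear features, an idea from slow-rate examples for the Lasso [7, 25]. We know of no earlier sharp rates for the two-stage scheme.

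Section 2 describes how the choice of kernel can undo regularization. Section 3 states the results, and Section 4 proves the general upper bounds. Section 5 derives the exact rates, and Section 6 lists what remains open.

## 2 Undoing the regularization?

In the two-stage scheme the weights of the kernels are free parameters, and they can be used to fit noise. The following construction makes this precise.

We write $1_x$ for the indicator of a point $x$, $\psi\otimes\psi$ for the kernel $\psi(x)\psi(x')$, and $\hat\rho$ for the empirical distribution of the inputs. Let $k$ be a power of two and let $X'=\{u\}\cup\mathbb N_k$. Let $\chi_1,\dots,\chi_k$ be the rows of a Hadamard matrix, viewed as orthogonal $\pm1$-valued functions on $\mathbb N_k$ and set to zero at $u$. For $0<a\le1$ define

$$\Psi_a=\{a1_u\pm\chi_l:l\in\mathbb N_k\},\qquad\mathcal K_a=\operatorname{co}\{\psi\otimes\psi:\psi\in\Psi_a\}.$$

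**Proposition 2.1.** *Let $h:X'\to\mathbb R$ satisfy $h(u)>0$ and $\sum_{j\in\mathbb N_k}h(j)^2\le h(u)^2/a^2$.*

(i) *Some $K\in\mathcal K_a$ satisfies $K(u,\cdot)=a^2h/h(u)$.*

(ii) *Let $\mu$ be a finite measure on $X'$ with $\mu(u)>0$ and $|\langle\chi_l,h\rangle_\mu|\le\frac12a\mu(u)h(u)$ for all $l$. Then, for some $K\in\mathcal K_a$, the function $h$ is an eigenfunction of the integral operator of $K$ on $L^2(\mu)$, with eigenvalue at least $a^2\mu(u)/2$.*

*Proof.* We may assume that $h(u)=1$. On $\mathbb N_k$ write $h=\sum_ld_l\chi_l$. Then

$$\sum_l|d_l|\le\Big(k\sum_ld_l^2\Big)^{1/2}=\Big(\sum_jh(j)^2\Big)^{1/2}\le\frac1a .$$

We can therefore write each $d_l$ as a difference of two nonnegative numbers in such a way that all $2k$ numbers sum to $1/a$. This gives $h=\sum_{\psi\in\Psi_a}c_\psi\psi$ on $X'$, with $c_\psi\ge0$ and $\sum c_\psi=1/a$.

For (i), give $\psi\otimes\psi$ the weight $ac_\psi$. For (ii), note that $\langle\psi,h\rangle_\mu\ge a\mu(u)/2$. Hence $Z=\sum c_\psi/\langle\psi,h\rangle_\mu$ is at most $2/(a^2\mu(u))$. With the weights $c_\psi/(Z\langle\psi,h\rangle_\mu)$, the integral operator maps $h$ to $h/Z$. ■

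We shall apply part (ii) with $h$ equal to the unregularized least squares fit. For the hinge loss $\ell(y,t)=(1-yt)_+$, with $y=\pm1$, part (i) removes the effect of the penalty entirely.

**Proposition 2.2.** *Let $a=k^{-1/2}$ and $\mathcal E'_{\mathbf z}(f)=\frac1m\sum_{i:\,x_i\in X'}(1-y_if(x_i))_+$. If $\hat\rho(u)\ge2\lambda k$, then for some $K\in\mathcal K_a$ the minimizer of $\mathcal E'_{\mathbf z}(f)+\lambda\|f\|_K^2$ minimizes $\mathcal E'_{\mathbf z}$ over all functions on $X'$.*

*Proof.* We assume, as will be the case whenever the proposition is used, that every label at $u$ equals $1$; this is part of the construction. Let $h(u)=1$, and let $h(j)\in\{-1,1\}$ be a majority label at $j$. Then $h$ minimizes $\mathcal E'_{\mathbf z}$.

Take $K$ from Proposition 2.1(i). We have $h=kK(u,\cdot)$ and $K(u,u)=1/k$. Thus $\|h\|_K^2=k$, and $\|f\|_K^2\ge kf(u)^2$ for every $f\in\mathcal H_K$. It follows that

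$$\mathcal E'_{\mathbf z}(f)+\lambda\|f\|_K^2\ \ge\ \mathcal E'_{\mathbf z}(h)+\hat\rho(u)(1-f(u))_++\lambda kf(u)^2\ \ge\ \mathcal E'_{\mathbf z}(h)+\lambda k,$$

because $2(1-s)_++s^2\ge1$ for all real $s$. So $h$ is the minimizer. ■

Throughout, Proposition 2.2 is understood with the label $1$ at $u$.

## 3 Error bounds

Let $\pi$ denote truncation to $[-1,1]$, and let $\varepsilon_1,\dots,\varepsilon_m$ be independent random signs. We measure a class $\mathcal K$ in two ways. The first is the Rademacher chaos complexity, as in [22]:

$$U_m=\max\Big\{\frac1m,\ \sup_{\mathbf x\in X^m}\mathbb E\sup_{K\in\mathcal K}\frac{\varepsilon^\top K(\mathbf x)\varepsilon}{m^2}\Big\},\qquad\nu=\frac{U_m}\lambda .$$

The second is an entropy. Let $M$ be the least integer such that, for each $\mathbf x\in X^{2m}$, the set $\{K(\mathbf x):K\in\mathcal K\}$ contains an $m^{-6}$-net of at most $M$ elements in the maximum-entry norm. Put $H_m=1+\log M$. Passing to the convex hull leaves $U_m$ unchanged but may greatly increase $H_m$.

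We denote the selected kernel by $K_{\mathbf z}$ and put $f_{\mathbf z}=f_{K_{\mathbf z}}$. Ties may be broken in any way, and we make the usual measurability assumptions. If a minimum is not attained, the upper bounds hold for any minimizer within $1/m$, at an additional cost of order $1/m$. The constants $c,C,m_0$ depend only on $p$, $\beta$ and the constant $c_0$ introduced below.

Consider first the square loss. Let $f^*$ be the regression function, $\|\cdot\|_\rho$ the norm of $L^2(\rho_X)$, and $L_K$ the integral operator of $K$ on that space. We identify a function with its vector of sample values, and give $\mathbb R^m$ the inner product $\langle v,w\rangle_m=\frac1m\sum_iv_iw_i$. Set

$$T_K=\frac{K(\mathbf x)}{m\lambda},\qquad S_K=(I+T_K)^{-1},\qquad q=\max\{1,p/2\}.$$

The *scheme with exponent $p$* minimizes $Q_p(K)=\langle\mathbf y,S_K^p\mathbf y\rangle_m$ and uses the estimator

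$$f_K=\frac1{m\lambda}\sum_{i\in\mathbb N_m}\big(\varphi(T_K)\mathbf y\big)_iK(x_i,\cdot),\qquad\varphi(t)=\frac{1-(1+t)^{-q}}t,\quad\varphi(0)=q.\tag{3.1}$$

Its vector of residuals is $S_K^q\mathbf y$. For $p\le2$ it is exactly (1.1). For $p>2$ it is iterated Tikhonov regularization of order $p/2$ (see [2]), and $Q_p$ is its empirical error.

Define

$$\mathcal A_p(K,\lambda)=\big\langle f^*,(I+L_K/\lambda)^{-p}f^*\big\rangle_\rho,\qquad\mathcal A_p^*(\lambda)=\inf_{K\in\mathcal K}\mathcal A_p(K,\lambda).$$

The quantity $\mathcal A_1^*$ is the regularization error of [16], and $\mathcal A_p^*$ decreases with $p$.

**Theorem 3.1.** *For every class $\mathcal K$, $p\ge1$, $m\ge3$ and $\lambda\in[1/m,1]$, the scheme with exponent $p$ satisfies*

$$\mathbb E\|\pi f_{\mathbf z}-f^*\|_\rho^2\le C\Big(\mathcal A_p^*(\lambda)+\nu\log^3m+\min\Big\{\nu^{\frac p{2p-1}},\ \frac{H_m}m\Big\}\Big).$$

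Raising the exponent lowers the first term and, for $\nu<1$, raises the last.

For the hinge loss, let $\mathcal R(f)$ be the misclassification probability of $\operatorname{sgn}f$, and let $\mathcal R^*$ and $\mathcal E^*$ be the least possible values of $\mathcal R$ and $\mathcal E$. Put

$$\mathcal A^*(\lambda)=\inf_{K\in\mathcal K}\ \inf_{f\in\mathcal H_K}\big\{\mathcal E(f)-\mathcal E^*+\lambda\|f\|_K^2\big\}.$$

**Theorem 3.2.** *Let $m\ge3$ and $\lambda\in[1/m,1]$. For the hinge loss, the joint scheme satisfies $\mathbb E\,\mathcal R(f_{\mathbf z})-\mathcal R^*\le\mathcal A^*(\lambda)+\nu$. The two-stage scheme satisfies*

$$\mathbb E\,\mathcal R(f_{\mathbf z})-\mathcal R^*\le\mathcal A^*(\lambda)+\min\Big\{2\sqrt\nu,\ C\sqrt{\log m}\,\Big(\frac1{m\lambda}+\sqrt{\frac{H_m}m}\Big)\Big\}.$$

The bound for the joint scheme follows from a standard argument and is included for comparison.

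**Definition 3.3.** A *regression problem of type $(N,\beta)$* consists of a space $X$, a distribution $\rho$, and the convex hull $\mathcal K$ of at most $N$ kernels, such that

$$f^*=L_K^{\beta/2}g\quad\text{for some }K\in\mathcal K\text{ and some }g\text{ with }\|g\|_\rho\le1 .$$

Let $e_*$ be the infimum, over all learning methods, of the supremum of the expected squared error over these problems. A method may use $X$, $\mathcal K$, $\beta$ and $\mathbf z$. Let $e_p$ be the same infimum restricted to the outputs $\pi f_{\mathbf z}$ of the scheme with exponent $p$, where $\lambda$ is chosen by an arbitrary rule using this information.

We write $e\approx r$ if $cr\le e\le Cr\log^4(mN)$ for all $m\ge m_0$.

**Theorem 3.4.** *Let $p\ge1$, $\beta>0$ and $N\ge2$. Put $b=\min\{\beta,p\}$ and $\gamma=(2+1/b-1/p)^{-1}$. Then*

$$e_p\approx m^{-\frac b{1+b}}+\min\Big\{\frac Nm,\ m^{-\gamma}\Big\},\qquad e_*\approx m^{-\frac\beta{1+\beta}}+\min\Big\{\frac Nm,\ m^{-1/2}\Big\}.$$

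Take $N=\lceil m^\alpha\rceil+1$ with $\alpha\ge0$, and call an exponent *optimal* if $e_p/e_*$ is bounded by a power of $\log m$.

**Corollary 3.5.**

(i) *The joint scheme is optimal for all $\beta\in(0,2]$ if and only if $\alpha\ge1/2$.*

(ii) *The two-stage scheme is optimal for all $\beta\in(0,2]$ if and only if $\alpha\le1/2$.*

(iii) *For a given $\beta>0$, the only exponent $p\ge1$ that is optimal for all $\alpha$ is $\max\{1,\beta\}$.*

*Proof.* The positive statements follow by substitution. For the converses, take $\beta=2$ in (i) and $\beta=1$ in (ii). In (iii), an exponent $p<\beta$ fails at $\alpha=0$. An exponent $p>\max\{1,\beta\}$ fails at $\alpha=1$, since then $\gamma<\min\{1/2,\beta/(1+\beta)\}$. ■

For classification, fix a constant $c_0\ge1025$; this value only accommodates the normalization of our example. A *classification problem of type $(N,\beta)$* has labels $\pm1$, a convex hull $\mathcal K$ of at most $N$ kernels, and $\mathcal A^*(\lambda)\le c_0\lambda^\beta$ for $0<\lambda\le1$. This is the hypothesis used in [16]. Define $e_*^{\rm cl}$, $e_{\rm joint}^{\rm cl}$ and $e_{\rm two}^{\rm cl}$ as in Definition 3.3, using the expected excess misclassification probability.

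**Theorem 3.6.** *For $0<\beta\le1$ and $N\ge3$, both $e_*^{\rm cl}$ and $e_{\rm joint}^{\rm cl}$ are $\approx m^{-\beta/(1+\beta)}$, whereas*

$$e_{\rm two}^{\rm cl}\approx m^{-\frac\beta{1+\beta}}+\min\Big\{\sqrt{\frac Nm},\ m^{-\frac\beta{1+2\beta}}\Big\}.$$

## 4 Estimating the sample error

For the square loss put $A_r(K)=\langle f^*,S_K^rf^*\rangle_m$. We estimate $A_p$ first at a fixed kernel and then at the selected one.

**Lemma 4.1.** *For each fixed $K$, $\ \mathbb EA_p(K)\le C\big(\mathcal A_p(K,\lambda)+1/(m\lambda)\big)$.*

*Proof.* Let $f_1\in\mathcal H_K$ be the projection of $f^*$ onto the eigenfunctions of $L_K$ with eigenvalues greater than $\lambda$, and let $f_0=f^*-f_1$. Then $\mathbb E\|f_0\|_m^2=\|f_0\|_\rho^2\le2^p\mathcal A_p(K,\lambda)$.

Let $\Sigma$ be the operator $v\mapsto\mathbb E[v(x)K(x,\cdot)]$ on $\mathcal H_K$, and let $\hat\Sigma$ be its empirical version. With $r=(p-1)/2$,

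$$\langle f_1,S_K^pf_1\rangle_m=\big\langle f_1,\hat\Sigma(I+\hat\Sigma/\lambda)^{-p}f_1\big\rangle_K\le\lambda\big\|(I+\hat\Sigma/\lambda)^{-r}f_1\big\|_K^2 .$$

If $\hat\Sigma$ is replaced by $\Sigma$, the right side is at most $2\mathcal A_p(K,\lambda)$, because $\lambda/t\le2(1+t/\lambda)^{-1}$ for $t>\lambda$.

It remains to bound the effect of this replacement when $r>0$. We have

$$e^{-s\hat\Sigma}-e^{-s\Sigma}=\int_0^se^{-(s-t)\hat\Sigma}(\Sigma-\hat\Sigma)e^{-t\Sigma}\,dt .$$

For deterministic $v$, independence gives $\mathbb E\|(\Sigma-\hat\Sigma)v\|_K^2\le\|v\|_\rho^2/m$. Also $\|e^{-t\Sigma}f_1\|_\rho\le1$. By Minkowski's inequality,

$$\big(\mathbb E\|(e^{-s\hat\Sigma}-e^{-s\Sigma})f_1\|_K^2\big)^{1/2}\le s/\sqrt m .$$

The function $(1+t/\lambda)^{-r}$ is the average of $e^{-st}$ over a gamma distribution of $s$ with mean $r/\lambda$. Consequently

$$\big(\mathbb EA_p(K)\big)^{1/2}\le(2^{p/2}+\sqrt2)\,\mathcal A_p(K,\lambda)^{1/2}+r/\sqrt{m\lambda}.\qquad\blacksquare$$

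**Lemma 4.2.** *For each fixed $K\in\mathcal K$,*

$$\mathbb EA_p(K_{\mathbf z})\le2\,\mathbb EA_p(K)+C\Big(\nu+\min\Big\{\nu^{\frac p{2p-1}},\frac{H_m}m\Big\}\Big).$$

*Proof.* Let $\xi=\mathbf y-f^*$ and $\hat\nu=\sup_{K'\in\mathcal K}\langle\xi,T_{K'}\xi\rangle_m$. Given $\mathbf x$, the $\xi_i$ are independent, centered and bounded by $2$. Since $\hat\nu$ is convex in $\xi$, replacing each $\xi_i$ by $2\varepsilon_i$ can only increase its mean. Thus $\mathbb E\hat\nu\le4\nu$.

Bernoulli's inequality gives

$$0\le1-(1+t)^{-r}\le\frac{rt}{1+t},\qquad t\ge0,\ r\ge1 .\tag{4.1}$$

For any kernel $K'$ we have the expansion

$$Q_p(K')=A_p(K')+2\langle\xi,S_{K'}^pf^*\rangle_m+\|\xi\|_m^2-\langle\xi,(I-S_{K'}^p)\xi\rangle_m ,$$

in which the last inner product lies in $[0,p\hat\nu]$. Write $S=S_{K_{\mathbf z}}$ and $\Delta=\mathbb EA_p(K_{\mathbf z})$. Taking expectations in $Q_p(K_{\mathbf z})\le Q_p(K)$ yields

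$$\Delta\le\mathbb EA_p(K)+4p\nu+2\Gamma,\qquad\Gamma=-\mathbb E\langle\xi,S^pf^*\rangle_m .\tag{4.2}$$

We bound $\Gamma$ in two ways.

First, $\Gamma=\mathbb E\langle\xi,(I-S^p)f^*\rangle_m$. By (4.1), $(1-(1+t)^{-p})^2/t\le p^2/(1+t)$. The Cauchy–Schwarz inequality therefore gives

$$\langle\xi,(I-S^p)f^*\rangle_m\le p\sqrt{\hat\nu A_1(K_{\mathbf z})}.$$

Since $\|f^*\|_m\le1$, Hölder's inequality gives $A_1\le A_p^{1/p}$. By the inequalities of Jensen and Young,

$$2\Gamma\le4p\sqrt\nu\,\Delta^{1/(2p)}\le\Delta/2+C\nu^{p/(2p-1)} .$$

Second, condition on $\mathbf x$ and take a net as in the definition of $H_m$. Let $Z$ be the maximum over the net of $|\langle\xi,S_{K'}^pf^*\rangle_m|/\|S_{K'}^pf^*\|_m$, with $0/0=0$. Then $Z\le2$, and Hoeffding's inequality with a union bound gives $\mathbb EZ^2\le CH_m/m$.

Some $K'$ in the net has $\|T_{K'}-T_{K_{\mathbf z}}\|_{\rm F}\le1/m$. A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm with the same constant, so $\|S_{K'}^p-S^p\|\le p/m$. As $\|S^pf^*\|_m^2\le A_p(K_{\mathbf z})$, we obtain

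$$|\langle\xi,S^pf^*\rangle_m|\le Z\sqrt{A_p(K_{\mathbf z})}+4p/m .$$

Hence $2\Gamma\le\Delta/2+CH_m/m$. Inserting the better bound into (4.2) proves the lemma. ■

*Proof of Theorem 3.1.* On the sample, $f_{\mathbf z}-f^*=-S^qf^*+(I-S^q)\xi$. Since $2q\ge p$, (4.1) gives

$$\|\pi f_{\mathbf z}-f^*\|_m^2\le2A_p(K_{\mathbf z})+2q\hat\nu .\tag{4.3}$$

We use the following consequence of [18, Theorem 1]. Let $\mathcal F$ be a class of functions into $[-1,1]$, and let $R=\sup_{\mathbf x}\mathbb E\sup_{f\in\mathcal F}|\langle\varepsilon,f\rangle_m|$. With probability at least $1-1/m$, all $f\in\mathcal F$ satisfy

$$\|f-f^*\|_\rho^2\le2\|f-f^*\|_m^2+C(R^2+1/m)\log^3m .$$

By (3.1), $\lambda\|f_K\|_K^2=\langle\mathbf y,T_K\varphi(T_K)^2\mathbf y\rangle_m\le q$. We may thus take $\mathcal F=\{\pi f:K\in\mathcal K,\ \|f\|_K^2\le q/\lambda\}$, for which contraction gives $R^2\le4q\nu$. The theorem follows from (4.3) and Lemmas 4.1 and 4.2. ■

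For the hinge loss, the stability bounds of [4, 9] and a union bound would give a term of order $H_m/(m\lambda)$, which is too large for Theorem 3.6. The next lemma separates the two factors. Its proof combines the splitting of a kernel class into leading and trailing eigenspaces [14] with a subgradient comparison as in [19, Chapter 5].

We also use the contraction inequality of [13, Theorem 7]. For 1-Lipschitz functions $\phi_i$ and arbitrary real functions $F,g_i$ of a parameter $\theta$,

$$\mathbb E\sup_\theta\Big\{F(\theta)+\sum_i\varepsilon_i\phi_i(g_i(\theta))\Big\}\le\mathbb E\sup_\theta\Big\{F(\theta)+\sum_i\varepsilon_ig_i(\theta)\Big\}.\tag{4.4}$$

**Lemma 4.3.** *For the hinge loss, $m\ge3$ and $\lambda\in[1/m,1]$,*

$$\mathbb E\sup_{K\in\mathcal K}\big\{\mathcal E(\pi f_K)-\mathcal E_{\mathbf z}(\pi f_K)\big\}\le C\sqrt{\log m}\,\Big(\frac1{m\lambda}+\sqrt{\frac{H_m}m}\Big).$$

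*Proof.* Put $d=\lceil H_m\rceil$. We may assume that $d\le m$, since the left side is at most $2$. Draw $2m$ examples $z_i^\pm$ and train on the examples $z_i^{\varepsilon_i}$. By symmetrization it suffices to bound $\mathbb E_\varepsilon\sup_KD(f_K)$ for fixed examples, where

$$D(f)=\frac1m\sum_i\varepsilon_i\big(\ell(y_i^-,\pi f(x_i^-))-\ell(y_i^+,\pi f(x_i^+))\big).$$

Two facts about objectives of the form "convex function plus $\lambda\|\cdot\|^2$" will be needed. Both follow from strong convexity.

(a) If two such objectives differ by at most $\delta$ at both minimizers, the minimizers are within $\sqrt{\delta/\lambda}$ of each other.

(b) A point with subgradient $\zeta$ is within $\|\zeta\|/(2\lambda)$ of the minimizer.

*Reduction to a net.* Let $G$ be the Gram matrix on the $2m$ inputs, and let $\Phi_i^\pm$ be the columns of $G^{1/2}$. They have norm at most $1$. The values of $f_K$ are $\langle w,\Phi_i^\pm\rangle$, where $w$ minimizes the training loss plus $\lambda\|w\|^2$. In particular $\|w\|\le\sqrt m$.

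Changing the entries of $G$ by at most $m^{-6}$ changes $G^{1/2}$ by at most $\sqrt2\,m^{-5/2}$ in operator norm. By (a), the values of $f_K$ then change by at most $3/\sqrt m$. At a cost of $6/\sqrt m$, we may therefore restrict $G$ to a net of at most $e^d$ matrices.

*Locating the solutions.* Fix $G$ in the net. Let $V$ be spanned by the $d$ leading eigenvectors of $\frac1{2m}\sum_{i,\pm}\Phi_i^\pm(\Phi_i^\pm)^\top$. This matrix has trace at most $1$, so its norm on $V^\perp$ is at most $1/d$. Let $P$ be the projection onto $V^\perp$.

For $v\in V$, let $g_\varepsilon(v)\in V^\perp$ minimize the training loss of $v+g$ plus $\lambda\|g\|^2$. Define $g_0(v)$ in the same way from the average loss over all $2m$ examples. The solution is $w=v+g_\varepsilon(v)$ for some $v$ with $\|v\|\le\sqrt m$. Take an $m^{-2}$-net of this ball in $V$. By (a), $w$ is within $2/\sqrt m$ of $v+g_\varepsilon(v)$ for some $v$ in that net. The number $M'$ of pairs $(G,v)$ satisfies $\log M'\le Cd\log m$.

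Fix such a pair. By optimality of $g_0(v)$, there are subgradients $s_i^\pm\in[-1,1]$ of the individual losses with

$$\frac1{2m}\sum_{i,\pm}s_i^\pm P\Phi_i^\pm+2\lambda g_0(v)=0 .$$

They do not depend on $\varepsilon$. The training objective therefore has, at $g_0(v)$, the subgradient

$$\zeta=\frac1{2m}\sum_i\varepsilon_iP(s_i^+\Phi_i^+-s_i^-\Phi_i^-).$$

We have $\mathbb E\|\zeta\|\le m^{-1/2}$. As a function of $\varepsilon$, $\|\zeta\|$ is convex and $(md)^{-1/2}$-Lipschitz, by the choice of $V$. The convex concentration inequality [3, Theorem 6.10] gives

$$\operatorname{Prob}\{\|\zeta\|>m^{-1/2}+s\}\le e^{-mds^2/8}.$$

Thus, with probability at least $1-1/m$, all pairs satisfy $\|\zeta\|\le C\sqrt{\log m/m}$. By (b), every solution then lies within $r=C\lambda^{-1}\sqrt{\log m/m}$ of one of the centers $v+g_0(v)$. These centers do not depend on $\varepsilon$.

*Conclusion.* By (4.4), the supremum of $D$ over one such ball has mean at most $2r/\sqrt m$. Changing one sign changes this supremum by at most $4/m$. The bounded differences inequality bounds the expected maximum over all the balls by $2r/\sqrt m+C\sqrt{d\log m/m}$. The exceptional event contributes at most $4/m$. ■

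*Proof of Theorem 3.2.* We use the inequality $\mathcal R(f)-\mathcal R^*\le\mathcal E(\pi f)-\mathcal E^*$ from [24], together with $\mathcal E_{\mathbf z}(\pi f)\le\mathcal E_{\mathbf z}(f)$.

For the joint scheme, $\mathbb E\,\mathcal E(\pi f_{\mathbf z})-\mathcal E^*-\mathcal A^*(\lambda)$ is at most

$$\mathbb E\sup_{K,f}\big\{\mathcal E(\pi f)-\mathcal E_{\mathbf z}(\pi f)-\lambda\|f\|_K^2\big\}\le\mathbb E\sup_{K,f}\big\{2\langle\varepsilon,f\rangle_m-\lambda\|f\|_K^2\big\}\le\nu,$$

by symmetrization and (4.4).

For the two-stage scheme, $\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(f_K)\le\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2$ for all $K$ and $f$. Hence $\mathbb E\,\mathcal E_{\mathbf z}(\pi f_{\mathbf z})\le\mathcal E^*+\mathcal A^*(\lambda)$. The mean of $\mathcal E(\pi f_{\mathbf z})-\mathcal E_{\mathbf z}(\pi f_{\mathbf z})$ is bounded by Lemma 4.3. Since $\|f_K\|_K^2\le1/\lambda$, symmetrization and (4.4) also bound it by $2\sqrt\nu$. ■

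We illustrate Theorem 3.1 with the main class studied in [16].

**Example 1.** *Let $\mathcal K=\{e^{-\sigma\|x-x'\|^2}:\sigma>0\}$ on $X\subset\mathbb R^n$. Suppose that $\rho_X$ has a density $\varrho$ bounded above and away from zero on $X$, and that $f^*$, extended by zero, belongs to $H^s(\mathbb R^n)$. For suitable $\lambda$, the joint scheme has error $O(m^{-2s/(4s+n)}\log^3m)$, and the two-stage scheme has error $O(m^{-2s/(3s+n)}\log^3m)$.*

*Proof.* We have $U_m=O(1/m)$ by [22]. Also $H_m=O(\log m)$, since every entry of the Gram matrix decreases with $\sigma$. For $\sigma\ge1$ and $r=\lceil s/2\rceil$, put

$$g=\varrho^{-1}\Big(\frac\sigma\pi\Big)^{n/2}\sum_{l<r}\frac1{l!}\Big(\frac{-\nabla^2}{4\sigma}\Big)^lf^*,$$

where $\pi$ has its usual numerical meaning. This function is supported in $X$, and $\|g\|_\rho=O(\sigma^{n/2})$.

The function $f^*-L_Kg$ is obtained from $f^*$ by the Fourier multiplier $1-e^{-\tau}\sum_{l<r}\tau^l/l!$, where $\tau=\|\omega\|^2/(4\sigma)$ at frequency $\omega$. The multiplier lies in $[0,\min\{1,\tau^r\}]$, so $\|f^*-L_Kg\|_\rho^2=O(\sigma^{-s})$. It follows that

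$$\mathcal A_1(K,\lambda)\le\|f^*-L_Kg\|_\rho^2+\lambda\langle g,L_Kg\rangle_\rho=O(\sigma^{-s}+\lambda\sigma^{n/2}),$$

$$\mathcal A_2(K,\lambda)\le\big(\|f^*-L_Kg\|_\rho+\lambda\|g\|_\rho\big)^2=O(\sigma^{-s}+\lambda^2\sigma^n).$$

Now optimize over $\sigma$ and $\lambda$ in Theorem 3.1. ■

For comparison, the Sobolev example in [16] gives $m^{-s/(2n+8s+ns)}$ up to logarithms. Example 1 states upper bounds only, and faster rates are available when $\sigma$ is chosen on a validation set [8].

## 5 Learning with finitely many kernels

Let $\mathcal K$ be the convex hull of $K_1,\dots,K_N$. A net of the simplex gives $H_m\le CN\log m$. As in [6], the Khintchine–Kahane inequality gives $\mathbb E\max_j\varepsilon^\top K_j(\mathbf x)\varepsilon\le2rmN^{1/r}$ for every integer $r\ge1$. Hence $U_m\le C\log(2N)/m$.

Most of our lower bounds use the space

$$X=\{u,v\}\cup\mathbb N_k,\qquad\rho_X(u)=\rho_X(v)=\tfrac14,\qquad\rho_X(j)=\tfrac1{2k}\quad(j\in\mathbb N_k),\tag{5.1}$$

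where $k\le m$ is a power of two. We call the points of $\mathbb N_k$ *cells* and put $K_{\rm d}=\sum_{j\in\mathbb N_k}1_j\otimes1_j$. The following lemma is Assouad's argument.

**Lemma 5.1.** *Let $s$ be uniform on $\{-1,1\}^k$ and let $0<\eta\le\frac14\sqrt{k/m}$. Suppose that the labels in cell $j$ are $\pm1$ with mean $\eta s_j$, and that the other labels do not depend on $s$. On average over $s$, every method has expected squared error at least $3\eta^2/16$. If all labels are $\pm1$, its expected excess misclassification probability is at least $3\eta/16$.*

*Proof.* Changing one $s_j$ changes the law of the sample by a Kullback–Leibler divergence of $\frac m{2k}\eta\log\frac{1+\eta}{1-\eta}\le\frac18$. By Pinsker's inequality the total variation distance is at most $1/4$. Hence the output has the wrong sign in cell $j$ with probability at least $3/8$. Now sum over the cells. ■

### 5.1 Regularized least squares

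We begin with the bound that applies to all methods.

**Proposition 5.2.** *We have $e_*\ge c\big(m^{-\beta/(1+\beta)}+\min\{N/m,m^{-1/2}\}\big)$.*

*Proof.* Let $\omega=8^{-\beta/2}$ and $\eta=\frac\omega4\sqrt{k/m}$. Lemma 5.1 gives an error of at least $ck/m$. We verify the source condition for two choices of $k$.

First take the largest power of two with $k\le m^{1/(1+\beta)}$. Let $\mathcal K=\{K_{\rm d}\}$ and $f^*(u)=f^*(v)=0$. Then $f^*$ is an eigenfunction with eigenvalue $1/(2k)$, and $(2k)^\beta\|f^*\|_\rho^2\le1$.

Next take the largest power of two with $k\le\min\{N/2,\sqrt m\}$. Let $\mathcal K$ be the class $\mathcal K_a$ with $a=1$, extended by zero at $v$. Put $f^*(u)=\omega$ and $f^*(v)=0$. Then $k\eta^2\le\omega^2$ and $|\langle\chi_l,f^*\rangle_\rho|\le\eta/2\le\omega/8$. By Proposition 2.1(ii), $f^*$ is an eigenfunction of some $L_K$ with eigenvalue at least $1/8$. The source condition holds because $8^{\beta/2}\|f^*\|_\rho\le1$. ■

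In the next two propositions the labels are deterministic at $u$ and $v$, and are fair signs in the cells. Let $\bar y(x)$ be the average label at $x$. Let $\Omega$ be the event that

$$\tfrac12\rho_X\le\hat\rho\le2\rho_X,\qquad\frac k{2m}\le\sum_{j\in\mathbb N_k}\hat\rho(j)\bar y(j)^2\le\frac{2k}m,\qquad\max_l|\langle\chi_l,\bar y\rangle_{\hat\rho}|\le\frac{\log m}{\sqrt m}.\tag{5.2}$$

For fixed $\epsilon>0$, the probability of $\Omega$ tends to one uniformly over $m^\epsilon\le k\le m^{1-\epsilon}$. The first and third conditions follow from the inequalities of Chernoff and Hoeffding. For the second, condition on inputs that visit every cell. Then $m\sum_j\hat\rho(j)\bar y(j)^2$ has mean $k$ and variance at most $2k$, and Chebyshev's inequality applies.

On $\Omega$, we identify $L^2(\hat\rho)$ with the vectors in $\mathbb R^m$ that are constant on repeated inputs. The matrix $\lambda T_K$ acts on this subspace as the integral operator of $K$, and vanishes on its complement. Hence

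$$Q_p(K)=\|\mathbf y-\bar y\|_m^2+\langle\bar y,S_K^p\bar y\rangle_{\hat\rho},\qquad f_K=\bar y-S_K^q\bar y .\tag{5.3}$$

The first example shows that a small exponent cannot exploit additional smoothness.

**Proposition 5.3.** *For $m\ge m_0$ there is a problem of type $(2,\beta)$ for which, with probability at least $1/2$,*

$$\|\pi f_{\mathbf z}-f^*\|_\rho^2\ge c\,m^{-p/(1+p)}\quad\text{for all }\lambda>0 .$$

*Proof.* Let $k$ be the largest power of two not exceeding $m^{1/(1+p)}$. Both $k/m$ and $k^{-p}$ are at least $\frac12m^{-p/(1+p)}$. Put $\delta^2=k^{-p}/48$, $\omega=4^{-\beta}$, and

$$K_1=\tfrac14\,1_u\otimes1_u+K_{\rm d},\qquad K_2=(1_u+\delta1_v)\otimes(1_u+\delta1_v)+K_{\rm d},\qquad f^*=\omega1_u=L_{K_1}^{\beta/2}1_u .$$

We work on $\Omega$. If $\lambda\le1/k$, then $\hat\rho(j)/\lambda\ge1/4$, and (5.3) gives $|\bar y(j)|/5\le|f_{\mathbf z}(j)|\le1$ in every cell. By (5.2) the error is at least $k/(100m)$.

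Now let $\lambda>1/k$. Put $\tau=\lambda/\hat\rho(u)>1/k$ and $d=\delta\sqrt{\hat\rho(v)/\hat\rho(u)}\le2\delta$. Let $e_1,e_2$ be the indicators of $u,v$, normalized in $L^2(\hat\rho)$. For $K=(1-\theta)K_1+\theta K_2$, the restriction of $T_K$ to their span is $M/\tau$, where

$$M=\begin{pmatrix}(1+3\theta)/4&\theta d\\ \theta d&\theta d^2\end{pmatrix}.$$

The cells contribute the same amount to $Q_p$ for every $\theta$. So the scheme minimizes $J_p(\theta)$, where

$$J_r(\theta)=e_1^\top(I+M/\tau)^{-r}e_1\ge(1+M_{11}/\tau)^{-r}\tag{5.4}$$

by Jensen's inequality.

Let $s=\tau/(1+\tau)\ge\frac12\min\{\tau,1\}$. By (5.3) and (5.4), $f^*(u)-f_{\mathbf z}(u)=\omega J_q(\theta)\ge\omega s^q$. This proves the claim if $\tau\ge1$. It also proves it if $p\ge2$, since then $2q=p$.

There remains the case $p<2$, $q=1$ and $\tau<1$. Here $d^2<\tau^p/12\le\tau$. At $\theta=1$ the matrix $M$ has rank one, and $J_p(1)\le s^p+d^2$. For $\theta\le1/3$, (5.4) gives

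$$J_p(\theta)\ge\Big(\frac{2\tau}{1+2\tau}\Big)^p\ge\frac43s^p\ge s^p+\frac{\tau^p}{12}>J_p(1).$$

The selected $\theta$ therefore exceeds $1/3$. Since $\det(M+\tau I)\le(1+\tau)(d^2+\tau)\le4\tau$, formula (5.3) gives

$$f_{\mathbf z}(v)=\frac{\omega\,\delta\,\theta\,\tau}{\det(M+\tau I)}\ge\frac{\omega\delta}{12}.$$

But $f^*(v)=0$, so the error is at least $ck^{-p}$. ■

The second example shows that a large exponent overfits when there are many kernels.

**Proposition 5.4.** *Let $\beta<p$, $N>5\sqrt m$ and $m\ge m_0$. There is a problem of type $(N,\beta)$ for which, with probability at least $1/2$,*

$$\|\pi f_{\mathbf z}-f^*\|_\rho^2\ge c\min\{N/m,m^{-\gamma}\}\quad\text{for all }\lambda>0 .$$

*Proof.* Here $\gamma=(2+1/\beta-1/p)^{-1}<1/2$. Let $k$ be the largest power of two with $2k+1\le N$ and $k\le m^{1-\gamma}$. For large $m$ we have $k\ge\sqrt m$. Put

$$t=\frac km,\qquad\omega=2^{-\beta},\qquad a=\frac{\omega\sqrt m}{3k},\qquad\lambda_0=\frac{\omega^2t^{1/\beta}}{1152}.$$

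It suffices to bound the error from below by $ct$.

As basic kernels take $\psi\otimes\psi+\lambda_01_v\otimes1_v$ for $\psi\in\Psi_a$, together with $K_0=1_u\otimes1_u+\lambda_01_v\otimes1_v$. Let

$$f^*=\omega1_u+\omega\lambda_0^{\beta/2}1_v=L_{K_0}^{\beta/2}(1_u+1_v).$$

Every kernel in the convex hull splits into a block on $X'=\{u\}\cup\mathbb N_k$ and a block on $\{v\}$. The second block is the same for all of them. We work on $\Omega$.

If $\lambda\ge\lambda_0$, then $f^*(v)-f_{\mathbf z}(v)\ge2^{-q}f^*(v)$. The error is at least $c\lambda_0^\beta$, which is a constant multiple of $t$.

Suppose that $\lambda<\lambda_0$, and let $h$ be the restriction of $\bar y$ to $X'$. By (5.2), $\sum_jh(j)^2\le8k^2/m\le\omega^2/a^2$. Since $m/k\ge m^\gamma$, for large $m$ we also have

$$|\langle\chi_l,h\rangle_{\hat\rho}|\le\frac{\log m}{\sqrt m}\le\frac{a\omega}{16}\le\frac12a\hat\rho(u)h(u).$$

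Proposition 2.1(ii) provides a kernel for which $h$ is an eigenfunction with eigenvalue at least $a^2/16$. The selected kernel has no larger a criterion. Using (5.3), $2q\ge p$ and $\|h\|_{\hat\rho}\le1$, we obtain

$$\sum_{x\in X'}\hat\rho(x)\big(f_{\mathbf z}(x)-h(x)\big)^2\le\langle h,S_{K_{\mathbf z}}^ph\rangle_{\hat\rho}\le\Big(\frac{16\lambda_0}{a^2}\Big)^p=\Big(\frac{m\,t^{2+1/\beta}}8\Big)^p\le\frac t8 .$$

The last step uses $mt^{1/\gamma}\le1$. Thus $f_{\mathbf z}$ is close to the unregularized fit $h$, and so is $\pi f_{\mathbf z}$, because $|h|\le1$.

On the cells, $h$ has empirical norm at least $\sqrt{t/2}$. Hence $\pi f_{\mathbf z}$ has empirical norm at least $\sqrt{t/8}$ there. Since $f^*$ vanishes on the cells and $\rho_X\ge\hat\rho/2$, the error is at least $t/16$. ■

*Proof of Theorem 3.4.* The source condition and $\|L_K\|\le1$ give $\mathcal A_p^*(\lambda)\le\lambda^b$. Up to a factor $C\log^4(mN)$, Theorem 3.1 bounds the error by

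$$\lambda^b+\frac1{m\lambda}+\min\Big\{(m\lambda)^{-\frac p{2p-1}},\ \frac Nm\Big\}.$$

If $N/m\le m^{-\gamma}$, take $\lambda=m^{-1/(1+b)}$. Otherwise take $\lambda=m^{-\gamma/b}$, for which $m\lambda=m^{\gamma(2-1/p)}$. This proves the upper bound on $e_p$. The choice $p=\max\{1,\beta\}$ proves the upper bound on $e_*$, and Proposition 5.2 matches it.

For the lower bound on $e_p$, Propositions 5.2 and 5.3 give the term $m^{-b/(1+b)}$. The other term follows from Proposition 5.2 if $N\le5\sqrt m$, and also if $\beta\ge p$, in which case $\gamma=1/2$. In the remaining case it follows from Proposition 5.4. ■

### 5.2 Support vector machine classification

*Proof of Theorem 3.6.* The upper bounds follow from Theorem 3.2. We take $\lambda=m^{-1/(1+\beta)}$, except when using the term $2\sqrt\nu$, for which we take $\lambda=m^{-1/(1+2\beta)}$.

For the minimax lower bound, use Lemma 5.1 with $\mathcal K=\{K_{\rm d}\}$, fair signs as labels at $u$ and $v$, and $\eta=\frac14\sqrt{k/m}$. Let $k$ be the largest power of two not exceeding $m^{(1-\beta)/(1+\beta)}$. Testing the functions $0$ and $\sum_js_j1_j$ gives

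$$\mathcal A^*(\lambda)\le\min\{\eta,\lambda k\}\le\eta^{1-\beta}k^\beta\lambda^\beta\le\lambda^\beta .$$

Thus $e_*^{\rm cl}\ge c\,m^{-\beta/(1+\beta)}$.

It remains to prove the additional lower bound for the two-stage scheme. Let $k$ be the largest power of two with $2k+1\le N$ and $k\le m^{1/(1+2\beta)}$. Put $t=\sqrt{k/m}$, so that $kt^{1/\beta}\le1$. We show that the expected excess error is at least $ct$.

*The problem.* Let $X=X'\cup\{v_1,v_2\}$. Each cell has mass $1/(2k)$ and labels of mean $t$. The points $u,v_1,v_2$ have masses $\frac12-17t,\ 16t,\ t$ and deterministic labels $1,1,-1$. On $\{v_1,v_2\}$ define the kernel

$$B=\mu\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad\mu=\frac{t^{1/\beta-1}}{256}.$$

The basic kernels are $\psi\otimes\psi+B$ for $\psi\in\Psi_a$, where $a=k^{-1/2}$, together with $K_0=1_{X'}\otimes1_{X'}+B$.

The Bayes classifier equals $1$ on $X'$. On $\{v_1,v_2\}$ it has squared norm $4/\mu$, and replacing it there by zero costs $17t$ in hinge loss. Using $K_0$, we find for $\lambda\le1$ that

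$$\mathcal A^*(\lambda)\le\lambda+\min\{17t,4\lambda/\mu\}\le1025\lambda^\beta .$$

Let $\Omega'$ be the event that $\frac12\rho_X\le\hat\rho\le2\rho_X$ at $u,v_1,v_2$. Its probability tends to one. Put $\lambda_0=16t\mu=t^{1/\beta}/16$. For every kernel, problem (1.1) splits over the two blocks, and its solution on $\{v_1,v_2\}$ does not depend on the kernel.

*Large $\lambda$.* Suppose that $\lambda\ge\lambda_0$ and that $\Omega'$ holds. On $\{v_1,v_2\}$, replace the hinge loss by its minorant $1-yf(x)$. The minimizer is then

$$f=\frac1{2\lambda}\big(\hat\rho(v_1)B(v_1,\cdot)-\hat\rho(v_2)B(v_2,\cdot)\big).$$

Both of its values lie in $(0,1]$, where the minorant agrees with the hinge loss. So $f$ is the true solution on this block. It misclassifies $v_2$, at a cost of $t$.

*Small $\lambda$.* Suppose that $\lambda<\lambda_0$ and that $\Omega'$ holds. For large $m$ we have $2\lambda k\le1/8\le\hat\rho(u)$, and the label at $u$ is $1$. By Proposition 2.2 and the definition of the two-stage scheme, $f_{\mathbf z}$ minimizes the empirical hinge loss over all functions on $X'$. It is therefore negative in every cell whose labels have a negative sum. If $W$ is the fraction of such cells, the excess error is at least $tW/2$.

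On $\Omega'$, then, the excess error is at least $tW/2$ for every $\lambda$. The label sum in a cell has mean $\frac12\sqrt{m/k}$ and variance $(1+o(1))\,m/(2k)$, and $m/k\to\infty$. By the Berry–Esseen theorem, $\mathbb EW$ tends to the probability that a standard normal variable exceeds $1/\sqrt2$, which is greater than $1/5$. Hence the expected excess error is at least $t/10$ for large $m$, however $\lambda$ is chosen. ■

## 6 Discussion

The penalty in the selection criterion has two effects. It favors kernels under which the solution has a small norm, even at some cost in accuracy (Proposition 5.3). It also prevents the kernel weights from fitting noise (Proposition 5.4). For least squares, the first effect decides the comparison when $N<\sqrt m$ and the second when $N>\sqrt m$. Both propositions hold simultaneously for all $\lambda$, so neither loss can be repaired by cross-validating that parameter.

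Several questions remain.

- The results concern global minimizers. The criterion $Q_1$ is convex in $K$, whereas $Q_p$ is generally not convex for $p>1$. It would be useful to know whether local minimizers obey Theorem 3.1.

- The lower bounds are worst-case statements, and the difficult problem depends on $m$. We have not determined the exact rates for a fixed class such as the Gaussians, or under assumptions on the decay of the eigenvalues. The logarithmic factors have not been optimized.

- Proposition 2.1(ii) makes the least squares fit an exact eigenfunction, so it applies to any criterion defined through the spectrum of the Gram matrix. One example is the training error after a fixed amount of gradient descent. The formal limit $p\to\infty$ in Theorem 3.4 suggests the rate $m^{-\beta/(1+2\beta)}$ for that criterion when $N$ is large, but we have not proved this.
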